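# Approximation Algorithms and Hardness for Priority Facility Location with Partially Ordered Levels, Capacities, Fault Tolerance, and Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study metric priority facility location with outliers when the service levels form an arbitrary partial order of width $w$. Facilities have non-uniform capacities, and a client may need several distinct facilities. Demand is splittable, and outliers are counted in units of demand. We give a randomized $O(w)$-approximation algorithm that violates no constraint, so the ratio is constant for linearly ordered levels. If each capacity $u$ may grow to $\lceil(1+\varepsilon)u\rceil$, we obtain the ratio $O(\varepsilon^{-1}\log(2w))$. This gives a true $O(\log(2w))$-approximation when there are no capacities. When $w$ is part of the input, the logarithmic dependence is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. With exact capacities and demands written in binary, a ratio $w^{\Omega(1)}$ is unavoidable under the randomized Exponential Time Hypothesis.

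**Key words:** priority facility location; partial order; hard capacity; fault tolerance; outliers; approximation algorithm

## 1 Introduction

The metric Uncapacitated Facility Location Problem (UFLP) asks for a set of facilities minimizing the opening costs plus the distances from the clients to their facilities. Jain and Vazirani [1] gave a primal-dual 3-approximation, and Li [2] reached 1.488. The hardness threshold of about 1.463 has recently been attained; see Ref. [3].

Charikar et al. [4] allowed a given number of clients, called outliers, to stay unserved. Ravi and Sinha [5] introduced priorities, under which a client accepts only facilities of at least its own level. Mahdian [6] gave a 3-approximation for that model. Luo et al. [7] combined the two features in the Priority Facility Location Problem with Outliers (PFLPO) and kept the ratio 3. Luo [8] has since lowered it below 1.853.

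These primal-dual algorithms for priorities rest on one step: of two conflicting facilities, the one with the higher level takes over the clients of the other. This step fails if the levels are incomparable, if the higher facility is full, or if a client needs both facilities.

Each obstacle has been studied separately. Incomparable services occur in multicommodity facility location, for which Ravi and Sinha [5] obtained a ratio logarithmic in the number of commodities. For hard capacities without priorities, Bansal et al. [9] gave the ratio $5+\varepsilon$, An et al. [10] gave the first constant ratio based on Linear Programming (LP), and Dabas [11] obtained $60/11+\varepsilon$ with outliers. For fault tolerance without priorities or capacities, Byrka et al. [12] obtained 1.725.

We treat all three obstacles together in the Generalized PFLPO (GPFLPO). Its approximability is governed by the *width* $w$ of the order, which is the largest number of pairwise incomparable levels. None of our ratios depends on the number of levels, clients, or facilities.

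| Capacities | Ratio obtained | Lower bound ($w$ part of the input) |
|---|---|---|
| None | $O(\log(2w))$ | $\Omega(\log w)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ |
| Enlarged to $\lceil(1+\varepsilon)u_i\rceil$ | $O(\varepsilon^{-1}\log(2w))$ | $\Omega(\log w)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ |
| Exact | $O(w)$ | $w^{\Omega(1)}$ for binary demands, under randomized ETH |

Here randomized ETH (Exponential Time Hypothesis) says that 3SAT on $n$ variables has no bounded-error algorithm running in time $2^{o(n)}$. Under it, an arbitrarily small fixed overload changes the best ratio from polynomial in $w$ to logarithmic in $w$. For $w=1$ we get a constant ratio with every constraint exact. We know of no earlier constant ratio for fault tolerance with arbitrarily many priorities, even without capacities and outliers. We do not optimize constants, and we do not determine the best exponent in the last row.

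The proofs have two main ingredients. The first is a rounding in which clients relay one another's demand to a random set of facilities. The second is a family of valid inequalities for exact capacities.

Several ideas are borrowed. The budget ascent and the scan by level come from Refs. [1, 6]. Sampling followed by a repair that rarely needs any given facility is the idea of quasi-uniform sampling [13, 14]. Opening the large facilities and then either rounding or finding a cut follows Ref. [10]. For outliers, we guess the most expensive facility as in Refs. [4, 7], and we raise a penalty and group augmenting paths by their last facility as in Ref. [11]. The polynomial lower bound follows Nelson's approach [15] to the hardness of set cover in terms of the number of sets.

Section 2 defines the problem, and Section 3 gives the rounding. Section 4 treats a version with penalties, and Section 5 passes from penalties to outliers. Section 6 proves the lower bounds.

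## 2 Preliminary

A GPFLPO instance has a facility set $\mathcal F$ and a client set $\mathcal C$ in a metric space with distances $c$. It also has an explicitly given partial order $(\mathcal L,\preceq)$ of width $w$, and an outlier budget $q$.

Facility $i$ has a level $s_i$, an opening cost $f_i$, and a capacity $u_i$. Client $j$ has a level $l_j$, a demand $D_j$, and a *limit* $\kappa_j$ with $1\le\kappa_j\le D_j$. No facility may supply more than $\kappa_j$ units to $j$. Thus $\kappa_j=1$ asks for $D_j$ distinct facilities, while $\kappa_j=D_j$ imposes nothing. All numbers are non-negative integers written in binary.

Facility $i$ is *eligible* for $j$ if $l_j\preceq s_i$. Variables indexed by $ij$ are zero for all other pairs. The integer program is

$$
\begin{aligned}
\min\ &\sum_i f_iy_i+\sum_{i,j}c_{ij}x_{ij},\\
\text{s.t. }&\sum_i x_{ij}+z_j=D_j&&\forall j,\\
&x_{ij}\le\kappa_jy_i&&\forall i,j,\\
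&\sum_jx_{ij}\le u_iy_i&&\forall i,\\
&\sum_jz_j\le q,\\
&y_i\in\{0,1\},\quad x_{ij},z_j\in\mathbb Z_{\ge0}.
\end{aligned}\tag{1}
$$

We assume that the instance is feasible, which a maximum flow decides. The PFLPO is the case of a linear order, unit demands, and $u_i=|\mathcal C|$. As in the integer program of Ref. [7], each location-level pair is a separate facility.

In the *penalty problem*, the constraint $\sum_jz_j\le q$ is removed and $\gamma\sum_jz_j$ is added to the objective, for a given rational $\gamma>0$. Its LP relaxation has $0\le y_i\le1$ and $x,z\ge0$.

We write $c(x)=\sum c_{ij}x_{ij}$, $|x|=\sum x_{ij}$, $f(S)=\sum_{i\in S}f_i$, and $(a)_+=\max\{a,0\}$. The *load* of $i$ is $\sum_jx_{ij}$. An *assignment* into $S$ is a matrix $x\ge0$ supported on $S$ that respects the limits and capacities and gives each $j$ at most $D_j$. For fixed $S$, both problems are minimum-cost flow problems with integral bounds. Hence fractional solutions can be made integral at no extra cost.

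By Dilworth's theorem, $\mathcal L$ splits into $w$ chains, which can be found by bipartite matching. We fix such a partition.

Call a set of clients *ordered* if the facilities can be listed so that each client's eligible facilities form a final segment of the list. The clients whose levels lie in one chain are ordered: list the facilities by the number of levels of that chain that are $\preceq s_i$. If all facility levels lie in one chain, then the whole client set is ordered.

## 3 Rounding Algorithm

### 3.1 Description of the algorithm

We first round a single class of clients. The input is an ordered client set with real demands $b_j>0$, an integer $k\ge1$, numbers $0<y_i\le1/5$, and *shares* $a_{ij}\ge0$ such that

$$
b_j\le2k\kappa_j,\qquad a_{ij}\le\min\{\kappa_j,b_j/k\},\qquad\sum_iy_ia_{ij}=b_j.\tag{2}
$$

**Algorithm 1 (Rounding one class)**

*Step 1: Raise budgets.* Start a clock at zero. The budget $\alpha_j$ equals the clock until $j$ stops.

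- Facility $i$ becomes *paid* at the first time $t_i$ at which $\sum_ja_{ij}(\alpha_j-c_{ij})_+=f_i$. Put $t_i=\infty$ if this never happens.
- Client $j$ *reaches* $i$ at time $\max\{t_i,c_{ij}\}$. It stops once its shares at the facilities it has reached sum to at least $b_j$.

When all clients have stopped, put $v_{ij}=\min\{\alpha_j,t_i\}$. Call $j$ a *contributor* of $i$ if $a_{ij}>0$ and $v_{ij}>c_{ij}$. Let the demand of $j$ wait at facilities it reached by time $\alpha_j$, with at most $a_{ij}$ waiting at $i$.

*Step 2: Place demand.* Scan the paid facilities from the end of the list to its beginning. At facility $i$, do the following.

(a) Look for a client $j$ with demand waiting at $i$ and a *ticket* $(i',j')$, issued earlier in (b) and not yet used up, such that

- $j'$ is a contributor of $i$,
- $v_{i'j'}\le2v_{ij'}$, and
- $j$ has placed less than $\kappa_j$ at $i'$.

Place as much of this demand at $i'$ as the ticket and the limit $\kappa_j$ allow, using the same amount of the ticket. Repeat while possible.

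(b) If demand still waits at $i$, open $i$ and place all of it there. For every contributor $j'$ of $i$, issue a ticket $(i,j')$ of size $a_{ij'}$ and value $v_{ij'}$. The demand just placed uses the new tickets until either it or they run out.

The general rounding takes clients divided into $\omega$ ordered groups. Put $\lambda=16\lceil\log_2(16\omega)\rceil\ge64$. The input $(x,y)\ge0$, with $b_j=\sum_ix_{ij}$, must satisfy

$$
y_i\le1/\lambda,\qquad x_{ij}\le y_i\min\{\kappa_j,b_j\},\qquad\sum_jx_{ij}\le y_iu_i.\tag{3}
$$

Discard clients with $b_j=0$ and facilities with $y_i=0$, and put $a_{ij}=x_{ij}/y_i$. A *class* consists of the clients of one group with a common value $k=\lfloor b_j/\min\{\kappa_j,b_j\}\rfloor$. Each class satisfies Formula (2), and $\sum_ja_{ij}\le u_i$.

**Algorithm 2 (Sampling and relaying)**

*Step 1: Split.* Write $x=x^-+x^+$, where for each $j$ the part $x^-$ holds the first $b_j/2$ units in the list of its group, and $x^+$ holds the rest.

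*Step 2: Sample.* Open each $i$ independently with probability $\lambda y_i$, and let $Y_i$ indicate this event. Put $Z_j=\sum_iY_ix^+_{ij}/(\lambda y_i)$. Call $j$ *good* if $Z_j\ge b_j/4$. For good $j$, define the probability vector
$$\nu_j(i)=\frac{Y_ix^+_{ij}}{\lambda y_iZ_j}.$$
For a class $g$ and a facility $i$ with $\sum_{j\in g}x^-_{ij}>0$, call $i$ *good for $g$* if good clients supply at least half of this sum, and *bad for $g$* otherwise.

*Step 3: Relay.* Take each client $j$, of class $g$, that has at least half of its $x^-$ on facilities good for $g$. Route its whole demand in three legs:

1. from $j$ to those facilities $i$, in proportion to $x^-_{ij}$;
2. from $i$ to the good clients $j'\in g$, in proportion to $x^-_{ij'}$;
3. from $j'$ to open facilities, according to $\nu_{j'}$.

Assign each unit directly to the end of its route.

*Step 4: Repair.* For each remaining client $j$, of class $g$, restrict its $x^-$ to the facilities bad for $g$. Scale the result to total $b_j$, and call it $x'$. For each class, run Algorithm 1 on its remaining clients and its bad facilities, with $y'_i=8y_i$ and $a'_{ij}=x'_{ij}/y'_i$.

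### 3.2 Analysis of the algorithm

**Lemma 1** Algorithm 1 serves every demand $b_j$ at eligible facilities within the limits. The load of $i$ is at most $\sum_ja_{ij}$, and the total cost is at most $10\sum_iy_i(f_i+\sum_ja_{ij}c_{ij})$.

**Proof** A client that never stopped would reach every facility at which it has a positive share. These shares sum to at least $5b_j$, so all clients stop. Each move in Step 2(a) empties a waiting demand, uses up a ticket, or fills a limit. Thus the algorithm is polynomial.

Demand moves only to facilities later in the list, so it stays eligible. When $i$ opens, it receives at most $a_{ij}\le\kappa_j$ from $j$, and later moves respect the limit. Its final load is at most the larger of the demand placed on opening and the total size of its tickets. Both are at most $\sum_ja_{ij}$.

We have $f_i\ge\sum_ja_{ij}(v_{ij}-c_{ij})_+$, with equality if $i$ is paid. The facilities reached by $j$ strictly before time $\alpha_j$ have $\sum_i y_ia_{ij}\le b_j/5$. Every other facility has $\max\{v_{ij},c_{ij}\}\ge\alpha_j$. Therefore

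$$
\sum_iy_i\Big(f_i+\sum_ja_{ij}c_{ij}\Big)\ge\sum_{i,j}y_ia_{ij}\max\{v_{ij},c_{ij}\}\ge\frac45\sum_jb_j\alpha_j.\tag{4}
$$

Price each ticket $(i,j)$ at $v_{ij}-c_{ij}$ per unit. The tickets of an open facility then pay exactly its opening cost.

Consider a unit of $j$ that waited at $i$, so that $c_{ij},t_i\le\alpha_j$. If it is placed at $i$, its connection and any ticket it uses cost at most $2\alpha_j$. If it uses $(i',j')$ in Step 2(a), they cost at most
$$
(c_{ij}+c_{ij'}+c_{i'j'})+(v_{i'j'}-c_{i'j'})\le c_{ij}+3v_{ij'}\le4\alpha_j.
$$

It remains to pay for the tickets that are never used up. Fix $j'$ and an integer $r\ge0$, and consider such tickets of $j'$ with values in $(2^{-r-1}\alpha_{j'},2^{-r}\alpha_{j'}]$. Let $(i,j')$ be the last one issued, and let $j$ be a client still waiting when $i$ opened.

Each earlier ticket $(i',j')$ in this range has $v_{i'j'}\le2v_{ij'}$. Since Step 2(a) had ended, $j$ had placed $\kappa_j$ at every such $i'$. It had placed less than $b_j\le2k\kappa_j$ in total. Hence the range contains at most $2k$ tickets, each of size at most $b_{j'}/k$. Summing over $r$, their total price is at most $4b_{j'}\alpha_{j'}$.

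The whole cost is thus at most $8\sum_jb_j\alpha_j$, and Formula (4) finishes the proof. ■

**Lemma 2** Under Formula (3), one can find in expected polynomial time a facility set and an assignment that serve every $b_j$ within the limits and capacities, at total cost at most $4\lambda(f\cdot y+c(x))$.

**Proof** We first show that Algorithm 2 always gives a feasible result.

In Step 3, the first leg carries at most $4x^-_{ij}$ from $j$ to $i$. The second therefore carries at most $8x^-_{ij'}$ from $i$ to $j'$, and $j'$ receives at most $4b_{j'}$. For a good client $j'$ in a class with parameter $k$,

$$
\nu_{j'}(i')\le\frac{4Y_{i'}x^+_{i'j'}}{\lambda y_{i'}b_{j'}}\le\frac{4a_{i'j'}}{\lambda b_{j'}}\le\frac4{k\lambda}.\tag{5}
$$

So Step 3 gives $i'$ a load of at most $16\sum_{j'}a_{i'j'}/\lambda\le u_{i'}/4$.

The demand of a relayed client $j$ is spread according to a convex combination of vectors $\nu_{j'}$ from its own class. By Formula (5), each facility receives at most $4b_j/(k\lambda)\le\kappa_j$ of it. On a route $j,i,j',i'$ we have $x^-_{ij'}>0$ and $x^+_{i'j'}>0$. Hence $i'$ is not before $i$ in the group's list, and it is eligible for $j$.

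In Step 4, we have $x'\le4x^-$, $y'_i\le1/8$, and $a'_{ij}\le a_{ij}/2$. Lemma 1 applies, and all classes together add at most $u_i/2$ to the load of $i$. Each client is served in only one of Steps 3 and 4, so the result is feasible.

We now bound the expected cost. Step 2 costs $\lambda f\cdot y$. By the triangle inequality and Formula (5), Step 3 costs at most $12c(x^-)+16c(x^+)$.

The variable $Z_j$ has mean $b_j/2$ and is a sum of independent terms in $[0,b_j/(k\lambda)]$. By the Chernoff bound, $j$ fails to be good with probability at most $e^{-k\lambda/16}$. By Markov's inequality, a facility is bad for a class of parameter $k$ with probability at most $2e^{-k\lambda/16}$. The expected number of classes for which it is bad is therefore at most
$$2\omega\sum_{k\ge1}(16\omega)^{-k}\le\frac14.$$
By Lemma 1, Step 4 costs at most $20f\cdot y+40c(x^-)$ in expectation.

The total is at most $(\lambda+20)f\cdot y+52c(x)\le2\lambda(f\cdot y+c(x))$. Each run thus meets the stated bound with probability at least $1/2$, and we repeat until one does. ■

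## 4 Approximation Algorithms for the Penalty Problem

### 4.1 Description of the algorithms

**Enlarged capacities.** Let $0<\varepsilon\le1$ be rational, and let $\lambda=16\lceil\log_2(16w)\rceil$.

We may assume that $\kappa_j$ divides $D_j$. Indeed, if $D_j=r\kappa_j+e$ with $0<e<\kappa_j$, replace $j$ by two clients with demand-limit pairs $((r+1)e,e)$ and $(r(\kappa_j-e),\kappa_j-e)$. Their assignments add up to an assignment for $j$. Conversely, list the served units of $j$ facility by facility, and deal them cyclically into $\kappa_j$ piles. No pile repeats a facility. The first $e$ piles have at most $r+1$ units each and go to the first client. The others have at most $r$ units each and go to the second.

**Algorithm 3 (Enlarged capacities)**

*Step 1: Open large facilities.* Solve the LP relaxation to get $(x,y,z)$. Open $I=\{i:y_i>\varepsilon/(4\lambda)\}$, and put $b_j=\sum_{i\notin I}x_{ij}$.

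*Step 2: Round.* For the clients with $b_j\ge\varepsilon\kappa_j/4$, apply Lemma 2 to their assignments outside $I$, with opening values $4y_i/\varepsilon$ and $w$ groups.

*Step 3: Treat the other clients.* If $z_j\ge\varepsilon\kappa_j/4$, reject the amount $b_j$ as well. Otherwise serve all of $j$ from $I$, using at most $\min\{\kappa_j,(1+\varepsilon)x_{ij}\}$ at each $i$.

**Exact capacities.** Scale the costs so that $\gamma$ is an integer, and put $K=4w+3$. For a point $y\in[0,1]^{\mathcal F}$, define
$$I=\{i:y_i>1/(64K)\},\qquad T=\mathcal F\setminus I,\qquad\hat y_i=Ky_i\quad(i\in T).$$
Divide $T$ into $T_1,\dots,T_w$ according to the chain containing $s_i$. Let $X_{jh}$ be the polytope of vectors $\xi\ge0$ on the facilities of $T_h$ eligible for $j$ such that
$$\xi_i\le\hat y_i\kappa_j\quad\text{and}\quad\xi_i\le\hat y_i\sum_{i'}\xi_{i'}\qquad\text{for all }i.$$
For fixed $y$, consider the linear program

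$$
\begin{aligned}
U=\min\ &c(x)+\gamma\sum_jz_j,\\
\text{s.t. }&\sum_ix_{ij}+z_j\ge D_j&&\forall j,\\
&\sum_jx_{ij}\le u_i\ \ (i\in I),\qquad\sum_jx_{ij}\le\hat y_iu_i\ \ (i\in T),\\
&0\le x_{ij}\le\kappa_j\ \ (i\in I),\qquad(x_{ij})_{i\in T_h}\in X_{jh},\qquad z\ge0.
\end{aligned}\tag{6}
$$

It is feasible, since all demand may be rejected. Take an optimal $(x,z)$. By scaling down each client's variables, assume that the first row holds with equality. Let $\alpha_j\ge0$ and $p_i\ge0$ be optimal multipliers of the first and second rows.

For $i\in T_h$, let $R_i$ be the least $r\ge p_i$ such that

$$
\hat y\big(\{i'\in T_h:s_{i'}\succeq s_i,\ c_{ii'}+p_{i'}\le r\}\big)\ge1,\tag{7}
$$

and let $R_i=\infty$ if there is none. Define

$$
\begin{aligned}
\beta_{ij}&=(\alpha_j-c_{ij}-R_i)_+\quad\text{for }i\in T\text{ eligible for }j,\\
N_j&=\{i\in T:\ c_{ij}+p_i\le\alpha_j/3<R_i-c_{ij}\},\\
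V_j&=\sum_{i\in I}c_{ij}x_{ij}+\alpha_j\Big(z_j+\sum_{i\in T}x_{ij}\Big),\qquad V=\sum_jV_j,\\
A_i&=3u_ip_i+3\sum_j\kappa_j\beta_{ij}+4\sum_{j:\,i\in N_j}V_j\quad(i\in T).
\end{aligned}
$$

The set $N_j$ may contain facilities that are not eligible for $j$.

For an integer $B$, let $P_B$ be the convex hull of the opening vectors of all integral solutions of cost at most $B$. We use the following linear inequality in a variable $\eta$:

$$
V\le3(B-f\cdot\eta)+\sum_{i\in T}A_i\eta_i.\tag{8}
$$

**Algorithm 4 (Exact capacities, for a given $B$)**

*Step 1: Search.* Run the ellipsoid method on $P_B$. Answer a query $y\notin[0,1]^{\mathcal F}$ with a violated bound. Otherwise construct Formula (8) from $y$. If $\eta=y$ violates it, return it as a cut. If not, *accept* $y$ and end the search.

*Step 2: Round.* For the accepted $y$, open $I$ and keep $z$ and the assignment to $I$. Apply Lemma 2 to $(x,\hat y)$ on each $T_h$ separately, with $\omega=1$ and $\lambda=64$.

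### 4.2 Analysis of the algorithms

**Lemma 3** Algorithm 3 yields an integral solution with loads at most $\lceil(1+\varepsilon)u_i\rceil$. Its cost is at most $16\lambda/\varepsilon$ times the optimum under the original capacities.

**Proof** The input in Step 2 satisfies Formula (3), since $\kappa_j\le(4/\varepsilon)\min\{\kappa_j,b_j\}$ for its clients.

Consider the last case of Step 3, where $b_j+z_j<\varepsilon\kappa_j/2$. Write $D_j=r\kappa_j$, and let $h$ facilities of $I$ have $(1+\varepsilon)x_{ij}\ge\kappa_j$. If $h\ge r$, they suffice. Otherwise the remaining facilities of $I$ carry at least $(1-\varepsilon/2)(r-h)\kappa_j$ in $x$. As $(1+\varepsilon)(1-\varepsilon/2)\ge1$, they can supply the missing $(r-h)\kappa_j$.

Loads on $I$ grow by a factor of at most $1+\varepsilon$. Penalties and connection costs to $I$ at most double, and $f(I)\le(4\lambda/\varepsilon)\sum_{i\in I}f_iy_i$. Lemma 2 bounds the remaining cost by $16\lambda/\varepsilon$ times the LP cost outside $I$. Flow integrality completes the proof. ■

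We turn to Algorithm 4. By LP duality, $(x,z)$ minimizes
$$\sum_{i,j}(c_{ij}+p_i-\alpha_j)x_{ij}+\sum_j(\gamma-\alpha_j)z_j$$
subject only to the last row of Formula (6). Together with complementary slackness, this gives four facts.

- **(F1)** $\alpha_j\le\gamma$, with equality if $z_j>0$.
- **(F2)** Let $i\in I$ be eligible for $j$. Then $x_{ij}>0$ implies $\alpha_j\ge p_i+c_{ij}$, and $x_{ij}<\kappa_j$ implies $\alpha_j\le p_i+c_{ij}$.
- **(F3)** The vector $(x_{ij})_{i\in T_h}$ maximizes $\sum_i(\alpha_j-c_{ij}-p_i)\xi_i$ over $X_{jh}$. Denote the maximum by $W_{jh}\ge0$.
- **(F4)** If $p_i>0$, the load constraint of $i$ is tight.

**Lemma 4** If $y$ is accepted, then $U\le K(B-f\cdot y)$.

**Proof** We first show that $\hat y(N_j)\le w$. Suppose $N_j\cap T_h$ is non-empty, and let $i$ be a member of lowest level. Put $r=c_{ij}+\alpha_j/3$, so that $p_i\le r<R_i$. Every $i'\in N_j\cap T_h$ has $s_{i'}\succeq s_i$ and $c_{ii'}+p_{i'}\le r$. By the minimality of $R_i$, we get $\hat y(N_j\cap T_h)<1$.

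Next we show that

$$
\kappa_j\sum_{i\in T_h}\hat y_i\beta_{ij}\le W_{jh}.\tag{9}
$$

Let $H=\{i\in T_h:\beta_{ij}>0\}$, which we may assume is non-empty.

- **Case 1.** $\hat y(H)\ge1$. The vector equal to $\kappa_j\hat y$ on $H$ and zero elsewhere lies in $X_{jh}$. Since $R_i\ge p_i$, its value in (F3) is at least the left side of Formula (9).
- **Case 2.** $\hat y(H)<1$. Choose $i\in H$ with the largest $\beta_{ij}$. Then $R_i$ is finite, so the set in Formula (7) with $r=R_i$ supports a probability vector $\mu\le\hat y$. All facilities of this set are eligible for $j$. Hence $\kappa_j\mu\in X_{jh}$, and its value is at least $\kappa_j(\alpha_j-c_{ij}-R_i)=\kappa_j\beta_{ij}$. This is again at least the left side.

By (F1), (F3), and (F4),
$$V=U+\sum_{j,h}W_{jh}+\sum_{i\in T}\hat y_iu_ip_i.$$
Combining these three relations gives
$$\sum_{i\in T}A_iy_i\le\frac{3(V-U)+4wV}{K}=V-\frac{3U}{K}.$$
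Substituting into Formula (8) with $\eta=y$ proves the lemma. ■

**Lemma 5** Every $\eta\in P_B$ satisfies Formula (8).

**Proof** Let $(O,x^*,z^*)$ be a solution of cost at most $B$, where $O$ is its open set. Put $C^*=c(x^*)+\gamma\sum_jz^*_j$. It suffices to prove

$$
V\le3C^*+\sum_{i\in O\cap T}A_i.\tag{10}
$$

Build a flow on the clients, the facilities, and two extra nodes $\top$ and $\bot$.

| Kind | Arc | Flow | Weight |
|---|---|---|---|
| old | $\top\to j$ | $z_j+\sum_{i\in T}x_{ij}$ | $\alpha_j$ |
| old | $i\to j$, $i\in I$ | $x_{ij}$ | $c_{ij}$ |
| new | $j\to i$, $i\in I$ | $x^*_{ij}$ | $c_{ij}$ |
| new | $j\to i$, $i\in T$ | $x^*_{ij}$ | $c_{ij}+\beta_{ij}$ |
| new | $j\to\bot$ | $z^*_j$ | $\gamma$ |

Flow is conserved at every client. First extract the two-arc cycles of value $\min\{x_{ij},x^*_{ij}\}$ for $i\in I$. Decompose the rest into simple cycles and simple paths, each path leading from a node with net outflow to a node with net inflow. For a path or cycle, let $\Lambda$ and $E$ be the total weights of its old and new arcs. The two-arc cycles have $\Lambda=E$.

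Give potential $\alpha_j$ to client $j$, potential $p_i$ to $i\in I$, potential $R_i$ to $i\in T$, and potential zero to $\top$ and $\bot$. A remaining arc $j\to i$ with $i\in I$ has $x_{ij}<x^*_{ij}\le\kappa_j$. Hence (F1), (F2), and the definition of $\beta$ give the following for all remaining arcs:

*An old arc raises the potential by at least its weight. A new arc lowers it by at most its weight.*

So every cycle has $\Lambda\le E$, as does every path ending at potential zero. This includes a path ending at $i\in I$: the load of $i$ is smaller in $x$ than in $x^*$, so $p_i=0$ by (F4).

Now take a path ending at $i\in T$, and put
$$M=\max\{3E,\ \tfrac34(\Lambda+E+p_i)\}.$$
For a client $j$ on the path, let $\Lambda'$ and $E'$ be the old and new weights of the part ending at $j$. The potentials and the triangle inequality give
$$
\alpha_j\ge\Lambda'-E',\qquad R_i\ge\alpha_j+(\Lambda-\Lambda')-(E-E'),\qquad c_{ij}\le(\Lambda-\Lambda')+(E-E').
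$$
Suppose that $\Lambda'>M$. Then $\alpha_j>3(E-E')$, and so
$$R_i-c_{ij}\ge\alpha_j-2(E-E')>\alpha_j/3.$$
Moreover,
$$c_{ij}+p_i\le(\Lambda+E+p_i)-\Lambda'-E'<\Lambda'/3-E'\le\alpha_j/3.$$
Thus $i\in N_j$.

Let $G$ be the weight of the path's old arcs that enter clients $j$ with $i\in N_j$. All other old arcs lie in a prefix of old weight at most $M$, so $\Lambda\le G+M$. For either value of $M$, this implies
$$\Lambda\le3E+3p_i+4G.$$

Finally, sum over all paths and cycles, weighted by their flow values. The $\Lambda$ terms sum to $V$. The $E$ terms sum to at most $C^*+\sum_{i\in O\cap T}\sum_j\kappa_j\beta_{ij}$. Paths end at $i\in T$ only if $i\in O$. They then carry at most $u_i$, and their $G$ terms sum to at most $\sum_{j:i\in N_j}V_j$. This proves Formula (10). ■

**Lemma 6** The penalty problem with exact capacities has a $256(4w+3)$-approximation algorithm running in expected polynomial time.

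**Proof** Given a separation oracle for a polytope with 0–1 vertices, the ellipsoid method finds a point of it or declares it empty in oracle-polynomial time [16, Theorem 6.4.1]. By Lemma 5, all our cuts are valid for $P_B$, and any point of $P_B$ is accepted. The cuts are computable in polynomial time. So Step 1 either finds an accepted point or certifies that $B$ is below the optimum. Binary search over $0\le B\le\gamma\sum_jD_j$ gives an accepted point for some $B$ not exceeding the optimum.

On each $T_h$, the clients are ordered and $(x,\hat y)$ satisfies Formula (3). Also $f(I)\le64K\sum_{i\in I}f_iy_i$. By Lemmas 2 and 4, the total cost is at most
$$256(Kf\cdot y+U)\le256KB.$$
Flow integrality completes the proof. ■

## 5 Approximation Algorithm for the GPFLPO

### 5.1 Description of the algorithm

Suppose a penalty algorithm returns integral solutions under integer capacities $\bar u\ge u$, at cost at most $\rho\ge1$ times the optimum under $u$. In this section, the algorithm's assignments use the capacities $\bar u$.

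Put $Q=\sum_jD_j-q$. A maximum flow detects and finds a solution of cost zero if one exists. We may therefore assume $Q\ge1$ and $\mathrm{OPT}\ge1$, where $\mathrm{OPT}$ is the optimum of Formula (1). Define
$$\Psi(S,x)=f(S)+c(x)+\gamma(Q-|x|).$$

**Algorithm 5 (From penalties to outliers)**

*Step 1: Initialize.* Guess the most expensive facility of an optimal solution, and delete all facilities that cost more. Set $S=\varnothing$, $x=0$, and $\gamma=1/Q$.

*Step 2: Improve.* For each facility $i$, including those in $S$, find an integral assignment $x'$ into $S\cup\{i\}$ minimizing $c(x')-\gamma|x'|$. If some $i$ gives $\Psi(S\cup\{i\},x')<\Psi(S,x)$, do the following.

- If $|x'|\ge Q$, output $S\cup\{i\}$ with a cheapest assignment of $Q$ units, and stop.
- Otherwise replace $(S,x)$ by $(S\cup\{i\},x')$ and repeat Step 2.

*Step 3: Rebuild.* Run the penalty algorithm with penalty $\gamma$, demands $D'_j=\sum_ix_{ij}$, and limits $\min\{\kappa_j,D'_j\}$, omitting clients with $D'_j=0$. Replace $(S,x)$ by its output, double $\gamma$, and return to Step 2.

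We try every guess that leaves the instance feasible under $u$, and keep the cheapest output.

### 5.2 Analysis of the algorithm

Throughout a run, $\delta=Q-|x|$ is a positive integer.

**Lemma 7** The output of the penalty algorithm in Step 3 has $\Psi\le2\rho\,\mathrm{OPT}$ before $\gamma$ is doubled.

**Proof** Let $(S,x)$ be the pair entering Step 3, and let $(O,x^*)$ be optimal with $|x^*|=Q$. Put flow $(x^*_{ij}-x_{ij})_+$ on $j\to i$ and flow $(x_{ij}-x^*_{ij})_+$ on $i\to j$. Decompose it into cycles and paths leading from net outflow to net inflow. If any of these are applied to $x$, all entries, loads, and served amounts stay between their values in $x$ and $x^*$.

Let $\mu$ be the total value of the client-to-facility paths. The facility-to-client paths then have total value $\mu-\delta$.

Consider the client-to-facility paths ending at one facility $i\in O$, of total value $\mu_i$. Their internal facilities lie in $S$, so applying them gives an assignment into $S\cup\{i\}$. Since Step 2 has ended, $\gamma\mu_i$ is at most $f_i$ plus the cost of their flow on arcs leaving clients. Summing over $i$ gives

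$$
\gamma\mu\le\mathrm{OPT}.\tag{11}
$$

Applying all client-to-client paths to $x$ changes no load. Since $x$ is optimal for $S$, it does not decrease the connection cost. Hence undoing these paths in $x^*$ gives an assignment $\tilde x$ with the loads of $x^*$ and with $c(\tilde x)\le c(x^*)$.

Only the facility-to-client paths now leave a client with less than $D'_j$, so the total shortfall of $\tilde x$ is $\mu-\delta$. Remove any service above $D'_j$. This shows that the penalty instance has optimum at most $\mathrm{OPT}+\gamma(\mu-\delta)$ under the capacities $u$. By Formula (11), the new pair satisfies
$$\Psi\le\rho\big(\mathrm{OPT}+\gamma(\mu-\delta)\big)+\gamma\delta\le2\rho\,\mathrm{OPT}.\qquad■$$

**Theorem 1** The GPFLPO with levels of width $w$ has the following algorithms. Both run in expected polynomial time and always meet their guarantees.

(a) An algorithm that satisfies every constraint and has cost at most $(1024(4w+3)+1)\,\mathrm{OPT}$.

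(b) For rational $0<\varepsilon\le1$, an algorithm that has loads at most $\lceil(1+\varepsilon)u_i\rceil$, satisfies every other constraint, and has cost at most $(1024\varepsilon^{-1}\lceil\log_2(16w)\rceil+1)\,\mathrm{OPT}$.

Without capacities, (b) with $\varepsilon=1$ is an $O(\log(2w))$-approximation.

**Proof** Initially $\Psi=1\le\mathrm{OPT}$. Step 2 does not increase $\Psi$, and doubling $\gamma$ at most doubles it. By Lemma 7, $\Psi\le4\rho\,\mathrm{OPT}$ throughout.

Since $\gamma\le\Psi$, there are $O(\log(4\rho Q\,\mathrm{OPT}))$ rounds. Within a round, every improvement after the first adds a new facility. So the expected time is polynomial. The same argument applies to any other feasible guess, with the optimum of its reduced instance.

When the algorithm stops, $|x|<Q\le|x'|$. The affine function $c(\cdot)+\gamma(Q-|\cdot|)$ is no larger at $x'$ than at $x$. Thus a convex combination of $x$ and $x'$ serves exactly $Q$ units at connection cost at most $c(x)+\gamma\delta$. For the correct guess, the output therefore costs at most
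$$\Psi(S,x)+f_i\le(4\rho+1)\,\mathrm{OPT}.$$
Lemma 6 now gives (a), and Lemma 3 gives (b). ■

## 6 Hardness of Approximation

Exact capacities allow an order of small width to encode arbitrarily many covering constraints.

**Lemma 8** Weighted set cover with $m$ sets and any number of elements reduces in polynomial time, preserving costs, to the GPFLPO with $w\le m+1$. The instance has zero distances, $q=0$, and $\kappa_j=D_j$.

**Proof** Number the elements $1,\dots,n$ and the sets $1,\dots,m$. Let element $e$ lie in $k_e\ge1$ sets, and put $\Delta_e=(m+1)^{n-e}$.

Take $\mathcal L=\{1,\dots,n\}\times\{0,\dots,m\}$, with $(e,o)\preceq(e',o')$ if $e\le e'$ and $o'\in\{o,0\}$. This partial order is a union of $m+1$ chains. Create

- for each element $e$ and set $o$ containing it, a client of level $(e,o)$ and demand $\Delta_e$;
- for each element $e$, a free facility of level $(e,0)$ and capacity $(k_e-1)\Delta_e$;
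- for each set $o$, a facility of level $(n,o)$, with the weight of $o$ as its cost and the total demand as its capacity.

If the chosen sets cover $e$, one client of $e$ uses a set facility, and the others fit into the free facility of $e$. If they do not, the clients of $e$ can use only the free facilities of elements $e'\ge e$. These have total capacity at most
$$(k_e-1)\Delta_e+m\sum_{e'>e}\Delta_{e'}=k_e\Delta_e-1,$$
which is too small. So the feasible choices of set facilities are exactly the covers. ■

We need set cover to be hard in terms of $m$ alone. Nelson [15] proved an almost polynomial bound of this kind. We derive a polynomial one from the following result.

A *label cover* instance is a bipartite graph $(\mathcal A,\mathcal B,\mathcal E)$ with alphabets $\Sigma_A,\Sigma_B$ and a possibly partial map $\pi_e:\Sigma_A\to\Sigma_B$ for every edge. Labels $\sigma,\tau$ on the ends of $e$ satisfy it if $\pi_e(\sigma)=\tau$.

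Moshkovitz and Raz [18] proved that, for any $\zeta=\zeta(N)>0$, 3SAT of size $N$ reduces to label cover with graph size $N^{1+o(1)}\mathrm{poly}(1/\zeta)$ and with $\log|\Sigma_A|,\ |\Sigma_B|\le\mathrm{poly}(1/\zeta)$. The reduction takes time polynomial in $N$, the graph size, and the alphabet sizes. If the formula is satisfiable, all edges can be satisfied. Otherwise at most a $\zeta$ fraction can.

**Lemma 9** There is a constant $\theta>0$ such that, for large $N$, 3SAT of size $N$ reduces in time $2^{O(N^{1/4})}$ to weighted set cover with at most $N^2$ sets and gap $\Omega(N^\theta)$.

**Proof** Take $\zeta=1/\lceil N^\theta\rceil$ and $k=\lfloor\log_2|\Sigma_A|\rfloor+1$. The sets are the pairs $(b,\tau)\in\mathcal B\times\Sigma_B$, with weight $\deg(b)$. A choice of sets gives each $b$ a list $L_b\subseteq\Sigma_B$. Say that $\sigma\in\Sigma_A$ *fits* an edge $e=(a,b)$ if $\pi_e(\sigma)$ is defined and lies in $L_b$.

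Consider at most $k$ edges at a vertex $a\in\mathcal A$, together with lists on their other ends such that no $\sigma$ fits all these edges. Create one element for each such configuration. It is covered by the pairs $(b,\tau)$ for which $b$ is one of these ends and $\tau$ is outside its list.

There are at most $(|\mathcal E|+1)^k2^{k|\Sigma_B|}$ elements. The bounds on time and on the number of sets hold when $\theta$ is small enough.

Suppose a labeling satisfies all edges. Its labels on $\mathcal B$ give a cover of weight $|\mathcal E|$. Indeed, if a configuration at $a$ were uncovered, the label of $a$ would fit all its edges.

Conversely, take a cover of weight at most $g|\mathcal E|$ and consider its lists. For any $k$ or fewer edges at $a$, some label fits them all, since otherwise these lists would define an uncovered element. It follows that some label $\sigma_a$ fits at least half of the edges at $a$. If none did, $k$ independent random edges at $a$ would leave at most $|\Sigma_A|2^{-k}<1$ fitting labels in expectation.

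At most a quarter of all edges have $|L_b|>4g$. Label each $a$ by $\sigma_a$, and each $b$ with a non-empty list by a uniformly random member of it. This satisfies at least a $1/(16g)$ fraction of the edges in expectation. For an unsatisfiable formula, we conclude that $g\ge1/(16\zeta)$. ■

**Theorem 2** There are constants $c_1,c_2>0$ such that the following statements hold for bounded-error polynomial-time algorithms, with $w$ part of the input. They hold even with zero distances, $q=0$, and $\kappa_j=D_j$.

(a) Under randomized ETH, the GPFLPO with exact capacities and binary demands has no $O(w^{c_1})$-approximation.

(b) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm has ratio $c_2\log w$ for all large $w$, even with unit demands and no capacities.

**Proof** For (a), apply Lemma 9. If some element lies in no set, the formula is unsatisfiable. Otherwise Lemma 8 gives an instance of size $2^{O(N^{1/4})}$ and width at most $N^2+1$. With $c_1=\theta/3$, the ratio $O(w^{c_1})$ is $o(N^\theta)$. Such an algorithm would decide 3SAT in time $2^{O(N^{1/4})}$. A formula on $n$ variables without repeated clauses has size $N=O(n^3\log n)$, so this contradicts randomized ETH.

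For (b), Raz and Safra [17] proved that set cover is NP-hard to approximate within some constant times the logarithm of the instance size. Use the elements and the sets as levels, ordered by membership. Create a unit client for each element and a facility for each set, all at one point. Costs are preserved, and the width is at most the instance size. ■

## References

[1] K. Jain and V. V. Vazirani, Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation, *J. ACM*, vol. 48, no. 2, pp. 274–296, 2001.

[2] S. Li, A 1.488 approximation algorithm for the uncapacitated facility location problem, *Inf. Comput.*, vol. 222, pp. 45–58, 2013.

[3] M. Hajiaghayi, M. Mahdian, and V. Mirrokni, Metric facility location at the approximation threshold, arXiv:2611.35229, 2026.

[4] M. Charikar, S. Khuller, D. M. Mount, and G. Narasimhan, Algorithms for facility location problems with outliers, in *Proc. SODA*, 2001, pp. 642–651.

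[5] R. Ravi and A. Sinha, Multicommodity facility location, in *Proc. SODA*, 2004, pp. 342–349.

[6] M. Mahdian, Facility location and the analysis of algorithms through factor-revealing programs, PhD dissertation, MIT, 2004.

[7] H. Luo, L. Han, T. Shuai, and F. Wang, Approximation and heuristic algorithms for the priority facility location problem with outliers, *Tsinghua Sci. Technol.*, vol. 29, no. 6, pp. 1694–1702, 2024.

[8] H. Luo, Exact-quota facility location: A transfer framework and three approximation guarantees, arXiv:2611.18262, 2026.

[9] M. Bansal, N. Garg, and N. Gupta, A 5-approximation for capacitated facility location, in *Proc. ESA*, 2012.

[10] H.-C. An, M. Singh, and O. Svensson, LP-based algorithms for capacitated facility location, *SIAM J. Comput.*, vol. 46, no. 1, 2017.

[11] R. Dabas, A constant-factor approximation for capacitated facility location with outliers, arXiv:2611.04094, 2026.

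[12] J. Byrka, A. Srinivasan, and C. Swamy, Fault-tolerant facility location: A randomized dependent LP-rounding algorithm, in *Proc. IPCO*, 2010.

[13] K. Varadarajan, Weighted geometric set cover via quasi-uniform sampling, in *Proc. STOC*, 2010.

[14] N. Bansal and K. Pruhs, Weighted geometric set multi-cover via quasi-uniform sampling, in *Proc. ESA*, 2012.

[15] J. Nelson, A note on set cover inapproximability independent of universe size, ECCC Report TR07-105, 2007.

[16] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[17] R. Raz and S. Safra, A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP, in *Proc. STOC*, 1997.

[18] D. Moshkovitz and R. Raz, Two-query PCP with subconstant error, *J. ACM*, vol. 57, no. 5, 2010.
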